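# On the query complexity of detecting a given error in an unknown basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds for channel certification are proved on specially chosen errors and say little about any other. In this work, we determine the cost of every error. For an arbitrary $d$-dimensional channel, we consider distinguishing the identity from that channel applied in an unknown basis, without inverse queries. Up to universal constants, the answer depends only on the eigenvalues of one Kraus operator, through their Schur function. We give a formula that is tight for every channel, dimension and length of quantum memory. An interferometer made of two Grover iterations always attains it. For unitary errors of diamond distance $\varepsilon$, we show that $\mathcal O(\sqrt d/\varepsilon)$ forward queries suffice once the spectrum is known. The inverse then saves at most a factor $\Theta(d^{1/4})$, and changing only the signs of the eigenangles can change the complexity by a factor $\Theta(\log d)$. We also find the tail of the complexity over random unitary errors.

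## I. Introduction

Errors of the same size can be very different to detect. Jeon and Oh [1] made this precise for unitary errors at diamond distance $\varepsilon$ from the identity. A rotation of one unknown basis state takes $\Theta(d/\varepsilon^2)$ queries without quantum memory, and $\Theta(\sqrt d/\varepsilon)$ with memory and the inverse. A typical random error takes only $\mathcal O(1/\varepsilon^2)$. Their Fig. 3 shows these two classes, separated by a region whose complexity is left unknown.

We ask for the complete map: *given an error, how many queries does it take to detect it in an unknown basis?* Without memory, or with the inverse of a unitary error, the answer is governed by the entanglement fidelity. The difficult case is a coherent algorithm that can only run the device forward. There the answer is sensitive to gaps and edges in the spectrum, and even to the signs of the eigenangles.

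We solve this case for all channels, unitary or not. Sec. II defines the problem, and Sec. III compares it with earlier work. Sec. IV gives the formula and the optimal algorithm. Sec. V applies them to unitary channels, and Sec. VI concludes. Complete proofs are in the appendices.

## II. Problem setup

Fix a channel $\mathcal E$ on $\mathbb C^d$, $d\ge2$, other than the identity $\mathcal E_I$. For a unitary $W$, let $\mathcal E^W(\cdot)=W\mathcal E(W^\dagger\cdot W)W^\dagger$. An algorithm knows $\mathcal E$ and queries a black box to decide

$$H_0:\ \text{the box is }\mathcal E_I\qquad\text{vs.}\qquad H_1:\ \text{the box is }\mathcal E^W\text{ for some }W .$$

It must succeed with probability at least $2/3$ under $H_0$ and for every $W$. For a unitary channel $\mathcal E_U$, the algorithm thus knows the spectrum of $U$ but not its eigenbasis. The hard instance of Ref. [1] has this form.

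An algorithm with *memory length* $n$ runs in blocks. Each block prepares a state, makes a chosen number $k\le n$ of queries interleaved with arbitrary channels, and measures. Ancillas are unrestricted. Only the classical outcomes pass to later blocks, which may depend on them. We use four quantities:

- $Q_n$ is the least worst-case total number of queries with memory length $n$. Incoherent algorithms have $n=1$.
- $Q=Q_\infty$ is the complexity for coherent algorithms.
- $Q^{\pm}$, for a unitary channel, is the coherent complexity when the inverse may also be queried.
- $P_n$ is the largest rejection probability, guaranteed for all $W$, of a coherent $n$-query algorithm that never rejects $\mathcal E_I$.

We write $\tau=\mathrm{Tr}/d$. All implicit constants, and the constants $c,C>0$, are universal.

## III. Background and Contributions

Worst-case certification is well understood. For general channels it takes $\Theta(d/\varepsilon^2)$ incoherent queries, $\Theta(d/\varepsilon)$ coherent queries, and $\Theta(\sqrt d/\varepsilon)$ queries to a dilation and its inverse [1–3]. The coherent lower bound comes from the faulty Grover oracle of Regev and Schiff [4]. Testing in fidelity-based distances is treated in Ref. [5].

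The closest work concerns forward-only access. Tang and Wright [6] showed that amplitude amplification needs inverses. Allen, Caro, Chen, Gur and Lowe [7], and independently Escudero Gutiérrez, Lee and Zur [8], proved tight lower bounds for Hamiltonian certification without time reversal. Ref. [7] also gives the time $\Theta(d/\varepsilon)$ for operator norm, and shows that an unknown oracle phase destroys Grover's speedup. The lower bounds of Refs. [6–8] use particular diagonal ensembles with independent entries, so the spectrum itself is random. They do not determine the cost of a specified error.

Our first contribution is a tight bound for each channel separately. This is the benchmark of an algorithm that knows its input up to relabeling, as in instance complexity [9]. The lower bound must hold without any randomness in the spectrum, and for Kraus operators that are not normal.

Our second contribution is one family of algorithms that meets this bound for all channels. Besides the resonance used in Grover search, it detects a level shift. The shift can be the larger signal by an unbounded factor.

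Several ingredients are borrowed. Grover iterations with general phases and spectra are studied in Refs. [10, 11]. Schur functions describe first-return amplitudes in Ref. [12]. Changing one diagonal entry at a time, and bounding its effect by a positivity argument, is the strategy of Ref. [7]. Our duplication of an eigenvalue follows the idea of the Chen–Stein method [13]. Appendix C uses a Hellinger chain rule in the spirit of Ref. [14].

## IV. Instance-wise query complexity

### A. The Schur function of a channel

Let $\{K_i\}$ be Kraus operators of $\mathcal E$, and let $F=\sum_i|\tau(K_i)|^2<1$ be its entanglement fidelity. After a unitary change of Kraus operators,

$$\tau(K_0)=\sqrt F,\qquad \tau(K_i)=0\quad(i\ge1).$$

We call $K=K_0$ the *principal Kraus operator*; it also appears in the proof of Lemma 2.2 of Ref. [3]. If $F=0$, any choice will do. For a unitary channel, $K$ is $U$ up to a phase. The eigenvalues $z_1,\dots,z_d$ of $K$ lie in the closed unit disc.

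Define the *Schur function* $f$ on $|a|<1$ by

$$\frac1d\sum_{k=1}^d\frac1{1-az_k}=\frac1{1-af(a)} .\tag{1}$$

The left side has real part greater than $1/2$, so the Schwarz lemma gives $|f|\le1$. Also $f(0)=\sqrt F$. Our results are stated in terms of

$$\boxed{\ \Lambda_n=\max_{|a|\le1-1/n}\Big[\,n\big(1-|f(a)|^2\big)+n^2\,|f(a)-f(0)|^2\Big].\ }\tag{2}$$

The first term is a probability that leaks away at a steady rate. The second is the square of an accumulated phase. Note that $\Lambda_1=1-F$ and that $\Lambda_n/n$ is nondecreasing. Hence

$$n_*=\min\{n:\Lambda_n\ge1\}\le\lceil1/(1-F)\rceil .$$

### B. Detection probability for coherent algorithms

**Theorem 1.** *For every channel and every $n\ge1$, $P_n=\Theta(\min\{1,\Lambda_n\})$.*

Let $|\Phi\rangle$ be the maximally entangled state of the system and a reference, and set

$$G_\alpha=|\Phi\rangle\langle\Phi|+\alpha\,(I-|\Phi\rangle\langle\Phi|).$$

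The following algorithm attains the bound for some $k\le n$ and some phases $\alpha,\beta$. These parameters can be chosen from the spectrum of $K$ alone.

> **Algorithm 1** (two-arm Grover interferometer)
>
> **Input:** an integer $k$ and phases $|\alpha|=|\beta|=1$.
> 1. Prepare $|+\rangle|\Phi\rangle$.
> 2. Repeat $k$ times: query the box on the system, then apply $|0\rangle\langle0|\otimes G_\alpha+|1\rangle\langle1|\otimes G_\beta$.
> 3. Measure the projector onto $|+\rangle|\Phi\rangle$. Decide $H_0$ if it is observed, and $H_1$ otherwise.

The queries themselves are not controlled. Optimality follows from a fidelity bound.

**Proposition 1.** *For every channel there is a distribution of $W$ with the following property. Let a purified $n$-query algorithm output $|\phi_{\rm out}\rangle$ on $\mathcal E_I$ and $\sigma_W$ on $\mathcal E^W$. Then*

$$\mathbb E_W\big[1-\langle\phi_{\rm out}|\sigma_W|\phi_{\rm out}\rangle\big]\le C\Lambda_n .$$

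*Proof sketch of Theorem 1.* The return amplitudes of the arm with phase $\alpha$ have generating function $1/(1-xf(\alpha x))$. If no setting of Algorithm 1 rejects often, then $f$ is nearly a unimodular constant, and $\Lambda_n$ is small (Appendix A).

Conversely, the amplitudes of a forward-only algorithm are polynomials in $K$ that do not involve $K^\dagger$. We may therefore replace $K$ by its eigenvalues in random order. Seen from one diagonal site, the rest of the algorithm acts as a contraction, and von Neumann's inequality bounds the response by the values of $f$. That contraction depends on the other eigenvalues. We handle this dependence by inserting a duplicate eigenvalue and bounding the effect of doing so (Appendix B). ∎

### C. Query complexity for every memory length

**Theorem 2.** *For every channel and every $n\ge1$,*

$$Q_n=\Theta\!\left(n_*+\frac n{\Lambda_n}\right).$$

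*In particular, $Q_1=\Theta(1/(1-F))$ and $Q=\Theta(n_*)$.*

The proof is in Appendix C. Independent repetitions of Algorithm 1 are optimal, so adaptivity between blocks saves at most a constant factor.

Two examples illustrate the formula. A depolarizing channel has constant $f$, so $\Lambda_n=n(1-F)$ and memory does not help. The single-basis rotation of Ref. [1] has $1-F=\Theta(\varepsilon^2/d)$, which recovers the incoherent bound $\Theta(d/\varepsilon^2)$.

## V. Query complexity of unitary errors

For a unitary channel, standard arguments [15, 16] give $Q^\pm=\Theta(1/\sqrt{1-F})$. Comparing this with Theorem 2 shows what the inverse is worth.

**Theorem 3.** *If $\|\mathcal E_U-\mathcal E_I\|_\diamond\ge\varepsilon$, then*

$$Q=\mathcal O(\sqrt d/\varepsilon)\qquad\text{and}\qquad Q=\mathcal O(d^{1/4}Q^\pm).$$

The first bound is tight by Theorem 2 of Ref. [1]. It shows that knowledge of the spectrum can replace the inverse in the $\mathcal O(\sqrt d/\varepsilon)$ algorithm of that paper. Thus no single spectrum exhibits the forward-only scaling $d/\varepsilon$ of Ref. [7]. The next result shows that the second bound is also tight.

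**Theorem 4.** *Let $d$ be large, and let $M$ be the largest odd integer not exceeding $\sqrt d$. Let $U_1$ have eigenangles $\pm2\pi k/M$ for $1\le k\le(M-1)/2$, with all others zero. Obtain $U_2$ by replacing each eigenangle with its absolute value. Then:*

| | $Q_1$ | $Q$ | $Q^\pm$ |
|---|---|---|---|
| $U_1$ | $\Theta(\sqrt d)$ | $\Theta(\sqrt d)$ | $\Theta(d^{1/4})$ |
| $U_2$ | $\Theta(\sqrt d)$ | $\Theta(\sqrt d/\log d)$ | $\Theta(d^{1/4})$ |

The matrices $U_1-I$ and $U_2-I$ have the same singular values, so no unitarily invariant norm of $U-I$ determines $Q$. The speedup for $U_2$ comes from the level shift at the edge of its spectrum.

Finally, consider the ensemble $\varepsilon$-CUE of Ref. [1], which is Haar measure conditioned on diamond distance $\varepsilon$. That paper gives a single incoherent test that succeeds outside a fraction $e^{-\Omega(d)}$ of the ensemble. We describe how the optimal coherent complexity is distributed across it.

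**Theorem 5.** *Let $\varepsilon<1/2$, $d\ge4$ and $1\le\kappa\le c\sqrt d$. Then*

$$(c/\kappa)^{d^2}\le\Pr_{U\sim\varepsilon\text{-CUE}}\big[Q\ge\kappa/\varepsilon\big]\le(C/\kappa)^{d^2}.$$

*For $\kappa>C\sqrt d$ the probability is zero.*

Theorems 3–5 are proved in Appendix D.

## VI. Discussion

One analytic function determines how hard a channel is to tell from the identity in an unknown basis. Its value at the origin governs incoherent algorithms, and a memory of length $n$ gives access to the disc of radius $1-1/n$. Up to constants, nothing else about the channel matters.

Our upper bounds use knowledge of the spectrum, which Ref. [7] shows cannot be dropped in general. A formula for arbitrary sets of spectra would describe the price of partial knowledge. It would also be interesting to replace the identity by a second noisy channel.

## References

1. S. Jeon and C. Oh, *On the query complexity of unitary channel certification*, npj Quantum Inf. **12**, 2 (2026); arXiv:2507.17254.
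2. O. Fawzi, N. Flammarion, A. Garivier and A. Oufkir, COLT 2023; arXiv:2303.01188.
3. K. Chen, Q. Wang and Z. Zhang, *Strict hierarchy for quantum channel certification to unitary*, arXiv:2604.26900.
4. O. Regev and L. Schiff, *Impossibility of a quantum speed-up with a faulty oracle*, ICALP 2008.
5. G. Rosenthal, H. Aaronson, S. Subramanian, A. Datta and T. Gur, *Quantum channel testing in average-case distance*, arXiv:2409.12566.
6. E. Tang and J. Wright, *Amplitude amplification and estimation require inverses*, arXiv:2507.23787.
7. R. R. Allen, M. C. Caro, Y. Chen, T. Gur and A. Lowe, *The power of time reversal in Hamiltonian property testing*, arXiv:2610.04996.
8. F. Escudero Gutiérrez, J. Lee and S. Zur, *Hamiltonian locality testing and certification do not achieve the Heisenberg limit*, arXiv:2610.03205.
9. T. Grossman, I. Komargodski and M. Naor, *Instance complexity and unlabeled certificates in the decision tree model*, ITCS 2020.
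10. P. Høyer, Phys. Rev. A **62**, 052304 (2000).
11. A. Tulsi, Phys. Rev. A **86**, 042331 (2012).
12. F. A. Grünbaum, L. Velázquez, A. H. Werner and R. F. Werner, Commun. Math. Phys. **320**, 543 (2013).
13. L. H. Y. Chen, Ann. Probab. **3**, 534 (1975).
14. T. S. Jayram, *Hellinger strikes back*, APPROX-RANDOM 2009.
15. C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani, SIAM J. Comput. **26**, 1510 (1997).
16. G. Brassard, P. Høyer, M. Mosca and A. Tapp, Contemp. Math. **305**, 53 (2002).
17. B. Sz.-Nagy and C. Foiaş, *Harmonic Analysis of Operators on Hilbert Space* (North-Holland, 1970), Ch. I.

# Appendices

**Contents.** A. Analysis of Algorithm 1 · B. Limit on coherent algorithms · C. Query complexity for every memory length · D. Unitary errors · E. Proof of technical lemmas

## Appendix A: Analysis of Algorithm 1

We show that some setting with $k\le n$ rejects with probability at least $10^{-4}\min\{1,\Lambda_n\}$.

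The algorithm never rejects $\mathcal E_I$. Its rejection probability does not depend on $W$, because $W\otimes\overline W$ fixes $|\Phi\rangle$. Take $W=I$, and dilate each query to $\sum_iK_i\otimes|i\rangle$ with a fresh environment.

Let $\Psi_k(\alpha)$ be the state of the arm with phase $\alpha$ after $k$ rounds. Let $e_k(\alpha)=\langle\Phi|\Psi_k(\alpha)\rangle$, which is a vector of the $k$ environments. The rejection probability is

$$\tfrac12\big(1-\|e_k(\alpha)\|^2\big)+\tfrac12\big(1-\|e_k(\beta)\|^2\big)+\tfrac14\|e_k(\alpha)-e_k(\beta)\|^2 .$$

Let $p$ be its maximum over $k\le n$, $\alpha$ and $\beta$. Taking $k=1$ and $\alpha=\beta$ gives $p\ge1-F$, which settles $n=1$. Assume $n\ge2$ and $p\le1/520$.

For $k\le n$ we have $1-\|e_k(\alpha)\|^2\le p$ and $\|e_k(\alpha)-e_k(\beta)\|\le2\sqrt p$. The vector $e_k(\beta)$ is a polynomial in $\beta$, so its average over the circle is $e_k(0)=F^{k/2}|0^k\rangle$. Hence

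$$\big\|e_k(\alpha)-F^{k/2}|0^k\rangle\big\|\le2\sqrt p,\qquad F^{k/2}\ge1-3\sqrt p .$$

It follows that $\gamma_k=\|\Psi_k(\alpha)-|\Phi\rangle|0^k\rangle\|$ satisfies $\gamma_k^2\le p+25p$.

Each round is an isometry, so $\gamma_{k+l}\le\gamma_k+\gamma_l$. With $A_k=\langle\Phi|(G_\alpha K)^k|\Phi\rangle$, we obtain for all $k\ge0$

$$2\,\mathrm{Re}(1-A_k)=\gamma_k^2\le26p\,(1+k/n)^2.\tag{A1}$$

For $|x|<1$, let $y=(1-xG_\alpha K)^{-1}|\Phi\rangle$ and $g=\langle\Phi|y\rangle=\sum_kx^kA_k$. Since $x\langle\Phi|K|y\rangle=g-1$, we have

$$(1-\alpha xK)y=\big(\alpha+(1-\alpha)g\big)|\Phi\rangle .$$

Solving for $y$ and using Eq. (1) gives $g=1/(1-xf(\alpha x))$. With $\rho=1-1/n$, this yields

$$h:=(1-\rho)\sum_k\rho^kA_k=\frac1{1+(n-1)(1-f(\rho\alpha))}.$$

The mean of $(1+k/n)^2$ under the weights $(1-\rho)\rho^k$ is at most $5$. Since $|h|\le1$, Eq. (A1) gives $|1-h|^2\le2\,\mathrm{Re}(1-h)\le130p$. In particular, $|h|\ge1/2$. Therefore, at $a=\rho\alpha$,

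$$(n-1)|1-f(a)|\le2\sqrt{130p},\qquad(n-1)\,\mathrm{Re}(1-f(a))\le|h|^{-1}-1\le130p .$$

By the maximum principle, both bounds hold for all $|a|\le\rho$. Using $1-|f|^2\le2\,\mathrm{Re}(1-f)$ and $n\le2(n-1)$, we conclude that $\Lambda_n\le520p+8320p<10^4p$.

To choose the parameters from the spectrum alone, draw $\alpha,\beta$ and $k$ as follows. Take $\beta$ uniform on the circle, and take $k\le n$ and $\alpha$ to maximize $\mathrm{Re}(1-A_k)$, which depends only on $f$. The argument above applies with $p$ replaced by the rejection probability averaged over $\beta$, up to a constant factor. Indeed, the only inputs were the bounds on $1-\|e_k(\alpha)\|^2$ and $\|e_k(\alpha)-e_k(0)\|$ for this $k$ and $\alpha$, and both follow from that average by convexity. ∎

## Appendix B: Limit on coherent algorithms

We prove Proposition 1. It implies $P_n\le C\Lambda_n$, because a measurement effect that never fires on $\phi_{\rm out}$ is at most $I-|\phi_{\rm out}\rangle\langle\phi_{\rm out}|$. With Appendix A, this proves Theorem 1.

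Set $\eta=1/n$, $\rho=1-\eta$ and $\lambda=18\Lambda_n$. We may assume $\lambda\le1/576$, since otherwise the claim is trivial.

### 1. Reduction to a diagonal matrix

Let the algorithm have initial state $\phi_1$ and unitaries $V_1,\dots,V_n$. For a $d\times d$ matrix $O$, acting as the identity on ancillas, define

$$\psi_1^O=\phi_1,\qquad\psi_{t+1}^O=V_tO\psi_t^O,\qquad\phi_t=\psi_t^I .$$

Keeping only the principal Kraus operator in each query gives $\sigma_W\ge|\psi^O_{n+1}\rangle\langle\psi^O_{n+1}|$ with $O=WKW^\dagger$. The infidelity is therefore at most $2\,\mathrm{Re}(1-\langle\phi_{n+1},\psi_{n+1}^{O}\rangle)$.

Choose $W$ in three steps:

1. Bring $K$ to upper triangular form $T$.
2. Conjugate by $\mathrm{diag}(\omega^{-k})$, with $\omega$ uniform on the unit circle.
3. Conjugate by a uniformly random permutation.

After step 2 the entries are $\omega^{l-k}T_{kl}$, so $\psi^O_{n+1}$ is a polynomial in $\omega$. Its average is its value at $\omega=0$. We may thus take $O$ to be *diagonal, with entries $z_1,\dots,z_d$ in uniformly random order*. It remains to bound $g_n$, where

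$$g_t=\mathbb E\,\mathrm{Re}\big(1-\langle\phi_{t+1},\psi^O_{t+1}\rangle\big)\ge0,\qquad g_0=0 .$$

We collect all times into one vector. Put

$$\psi^O=\sqrt\eta\,\big(\rho^{t-1}\psi_t^O\big)_{t=1}^n,\qquad\phi=\psi^I,\qquad Z=\rho\sum_{t<n}|t+1\rangle\langle t|\otimes V_t .$$

For contractions $O$ and $O'$, we have $\|\psi^O\|\le1$, and $\psi^O=\xi+ZO\psi^O$ with $\xi$ independent of $O$. Consequently

$$\psi^{O'}-\psi^O=R_{O'}(O'-O)\psi^O,\qquad R_O:=(1-ZO)^{-1}Z .\tag{B1}$$

Let $X(O)=\mathrm{Re}\langle\phi,(1-O)\psi^O\rangle$. Since $g_t-g_{t-1}=\mathbb E\,\mathrm{Re}\langle\phi_t,(1-O)\psi_t^O\rangle$, summation by parts gives

$$\mathbb EX(O)=\eta\sum_{t=1}^n\rho^{2(t-1)}(g_t-g_{t-1})\ge\eta\,g_n/e^2 .$$

It now suffices to prove

$$\mathbb EX(O)\le450\lambda\eta.\tag{B2}$$

### 2. Three lemmas

Define

$$S_z(a)=\frac{(1-a)(1-z)}{1-az},\qquad S(a)=\frac1d\sum_kS_{z_k}(a),\qquad w_k=\eta+1-|z_k|^2 .$$

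The following lemmas are proved in Appendix E.

**Lemma 1.** *We have $\mathrm{Re}\,S_z(a)\ge0$ for $|z|\le1$ and $|a|<1$. Moreover:*

(a) *$\mathrm{Re}\,S(a)\le\lambda\eta$ and $|S(a)|\le\sqrt\lambda\,\eta$ for $|a|\le\rho$.*

(b) *$|1-z_k|^2\le4d\lambda\eta\,w_k$ for every $k$.*

(c) *$\sum_k\min\{u^2,|1-z_k|^2\}\le8d\lambda\eta\,u$ for $\eta\le u\le1$.*

Let $u_0=\min\{1,\max\{\eta,\max_k|1-z_k|\}\}$. Every $|1-z_k|$ is at most $2u_0$, so part (c) gives

$$\sum_k|1-z_k|^2\le32d\lambda\eta\,u_0.\tag{B3}$$

Let $\Pi_j$ project the system onto the basis state $j$, which we call a *site*. For a diagonal contraction $O$, put

$$\|y\|_O^2=(1+\eta)\|y\|^2-\|Oy\|^2=\sum_j\big(\eta+1-|O_{jj}|^2\big)\|\Pi_jy\|^2\ \ge\ \eta\|y\|^2 .$$

**Lemma 2.** *Let $O$ be a diagonal contraction.*

(a) *Both $\|\psi^O-\phi\|^2$ and $\|R_O^\dagger(O^\dagger-1)\phi\|^2$ are at most $2X(O)/\eta$.*

(b) *Suppose $s$ is supported on sites where $O$ equals $z_k$. Then $|\langle y,s\rangle|\le\|y\|_O\|s\|/\sqrt{w_k}$ for every $y$, and $\|R_Os\|_O\le3\|s\|/\sqrt{w_k}$.*

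**Lemma 3.** *Let $O$ be a diagonal contraction, and let $O(z)$ be $O$ with its $j$-th entry set to $z$. For $x\in\mathrm{ran}\,\Pi_j$, put $y(z)=(z-1)R_{O(z)}x$. There is an operator $D$ on $\mathrm{ran}\,\Pi_j$, independent of $z$ and $x$, with $\|D\|\le\rho$ and*

$$(1-z)\big(x+\Pi_jy(z)\big)=S_z(D)x\qquad(|z|\le1).$$

*Furthermore,*

$$\sum_k\|y(z_k)\|^2_{O(z_k)}\le8d\lambda\eta\,\|x\|^2 .$$

*This bound also holds for $\tilde y(z)=(\bar z-1)R_{O(z)}^\dagger x$.*

We also use von Neumann's inequality, in the form given by unitary dilation [17]. If $\|D\|\le\rho<1$ and $h$ is analytic in the unit disc, then

$$\|h(D)\|\le\max_{|a|\le\rho}|h(a)|,\qquad\mathrm{Re}\,h(D)\le\max_{|a|\le\rho}\mathrm{Re}\,h(a).\tag{B4}$$

### 3. Eigenvalues far from one

Call $k$ *marked* if $|1-z_k|>\eta$, and let $m$ be the number of marked indices. Lemma 1(c) with $u=\eta$ gives

$$m\le8\lambda d\le d/2,\qquad\sum_{k\text{ unmarked}}|1-z_k|^2\le8d\lambda\eta^2.\tag{B5}$$

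Let $S_{\rm m}$ be the part of $S$ coming from marked indices. For unmarked $k$ and $|a|\le\rho$,

$$|1-a|\le|1-az_k|+|1-z_k|\le2|1-az_k|,$$

so $|S_{z_k}(a)|\le2|1-z_k|$. Lemma 1(a), Eq. (B5) and Cauchy–Schwarz now give

$$\mathrm{Re}\,S_{\rm m}\le\lambda\eta,\qquad|S_{\rm m}|\le7\sqrt\lambda\,\eta\qquad(|a|\le\rho).\tag{B6}$$

Place the marked eigenvalues on sites by a uniformly random injection $\pi$, and put $1$ on the remaining *free* sites. Call this matrix $O_\pi$, and write $\psi^\pi=\psi^{O_\pi}$. Let $\Pi$ project onto the $\ell=d-m\ge d/2$ free sites. We show that

$$X_{\rm m}:=\mathbb EX(O_\pi)\le230\lambda\eta.\tag{B7}$$

This is trivial if $m=0$, so assume $m\ge1$. In this subsection, sums over $k$ run over marked indices.

Let $j$ be a uniformly random free site. Then $\mathbb E\|\Pi_j\phi\|^2\le1/d$. Any vector $y$ determined by $\pi$ satisfies $\mathbb E\|\Pi_jy\|^2\le(2/d)\,\mathbb E\|y\|^2$.

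For a marked $k$, write $i=\pi(k)$. Define $O^{00},O^{10},O^{01},O^{11}$ to agree with $O_\pi$ away from $i$ and $j$. The first digit says whether site $i$ holds $z_k$ or $1$, and the second says the same for site $j$. Thus $O^{10}=O_\pi$, while $O^{11}$ contains a duplicate of $z_k$. Denote the corresponding vectors by $\psi^{00},\dots,\psi^{11}$, and set

$$\delta_k=\psi^{10}-\psi^{00},\qquad\delta_k'=\psi^{01}-\psi^{00},\qquad\chi_k=\psi^{11}-\psi^{10}-\delta_k' .$$

Exchanging $i$ and $j$ preserves the distribution and swaps $\delta_k$ with $\delta'_k$. Combining the four equations $\psi=\xi+ZO\psi$ gives

$$\chi_k=R_{O^{11}}s_k,\qquad s_k=(z_k-1)(\Pi_j\delta_k+\Pi_i\delta_k').$$

*The total influence is small.* Let $J=\sum_k\mathbb E\|\delta_k\|^2$. The vector $\delta_k$ is determined by $\pi$, so Lemma 1(b) and the exchange symmetry give

$$\sum_k\mathbb E\|s_k\|^2/w_k\le16\lambda\eta J.\tag{B8}$$

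Lemma 2(b) then yields $\sum_k\mathbb E\|\chi_k\|^2\le144\lambda J$.

By Eq. (B1), $\psi^{11}-\psi^{10}$ is the vector $y(z_k)$ of Lemma 3 with $O=O_\pi$ and $x=\Pi_j\psi^\pi$. *Neither $O_\pi$ nor $x$ depends on $k$*, which is the purpose of the duplicate. Hence $\sum_k\mathbb E\|\psi^{11}-\psi^{10}\|^2\le16\lambda$. The triangle inequality gives $\sqrt J\le4\sqrt\lambda+12\sqrt{\lambda J}$, and so

$$\sqrt J\le8\sqrt\lambda\le1/3 .$$

*Decomposition of $X_{\rm m}$.* By the exchange symmetry,

$$\mathbb E\langle\phi,(1-O_\pi)\psi^\pi\rangle=\sum_k(1-z_k)\,\mathbb E\langle\phi,\Pi_i\psi^{10}\rangle=\sum_k(1-z_k)\,\mathbb E\langle\phi,\Pi_j\psi^{01}\rangle .$$

Substituting $\psi^{01}=\psi^{11}-\delta_k-\chi_k$ writes this as $T_1-T_2-T_3$.

For the first term, Lemma 3 gives $T_1=d\,\mathbb E\langle\Pi_j\phi,S_{\rm m}(D)\Pi_j\psi^\pi\rangle$. Write $\psi^\pi=\phi+(\psi^\pi-\phi)$. Eqs. (B4) and (B6) and Lemma 2(a) give

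$$\mathrm{Re}\,T_1\le\lambda\eta+7\sqrt\lambda\,\eta\,d\,\sqrt{\frac1d}\sqrt{\frac{4X_{\rm m}}{d\eta}}=\lambda\eta+14\sqrt{\lambda\eta X_{\rm m}} .$$

In the second term, averaging over $j$ replaces $\Pi_j$ by $\Pi/\ell$. Since a marked index exists, Lemma 1(c) gives $u_0^2\le8d\lambda\eta u_0$. Eq. (B3) then gives $\sum_k|1-z_k|^2\le(16d\lambda\eta)^2$. Therefore

$$|T_2|\le\frac2d\cdot16d\lambda\eta\sqrt J\le11\lambda\eta .$$

The third term is $T_3=-\sum_k\mathbb E\langle\tilde y(z_k),s_k\rangle$, where $\tilde y$ is the vector of Lemma 3 with $O=O_\pi$ and $x=\Pi_j\phi$. Lemmas 2(b) and 3 and Eq. (B8) give

$$|T_3|\le\sqrt{8\lambda\eta}\,\sqrt{16\lambda\eta J}\le4\lambda\eta .$$

Altogether, $X_{\rm m}\le16\lambda\eta+14\sqrt{\lambda\eta X_{\rm m}}$, which implies Eq. (B7).

### 4. Eigenvalues close to one

Write $O=O_\pi+\Delta$. Here $\Delta$ carries the numbers $z_k-1$, for unmarked $k$, on the free sites in random order. By Eq. (B1),

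$$X(O)=X(O_\pi)-\mathrm{Re}\langle\phi,\Delta\psi^\pi\rangle-\mathrm{Re}\langle R_O^\dagger(O^\dagger-1)\phi,\Delta\psi^\pi\rangle.\tag{B9}$$

We have $\mathbb E[\Delta\mid\pi]=-b\Pi$, where $b=\ell^{-1}\sum_{k\text{ unmarked}}(1-z_k)$. Lemma 1(a) at $a=0$ and Eq. (B5) give

$$0\le\mathrm{Re}\,b\le2\lambda\eta,\qquad|b|\le4\sqrt\lambda\,\eta,\qquad\mathbb E\|\Delta\psi^\pi\|^2\le16\lambda\eta^2 .$$

By Lemma 2(a), the expectation of the second term of Eq. (B9) is

$$\mathrm{Re}\big(b\,\mathbb E\langle\phi,\Pi\psi^\pi\rangle\big)\le2\lambda\eta+4\sqrt{2\lambda\eta X_{\rm m}}\le88\lambda\eta .$$

By the same lemma, the expectation of the third term is at most $6\sqrt{\lambda\eta\,\mathbb EX(O)}$. Thus

$$\mathbb EX(O)\le318\lambda\eta+6\sqrt{\lambda\eta\,\mathbb EX(O)} .$$

This implies Eq. (B2) and proves Proposition 1. ∎

## Appendix C: Query complexity for every memory length

We prove Theorem 2.

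### 1. Lower bound

Consider an algorithm with memory length $n$ and at most $N$ queries. Draw $W$ as in Proposition 1. Given the earlier outcomes, let $p_0$ and $p_W$ be the outcome distributions of block $b$ under the two hypotheses. Put $h_b=\sum_o(\sqrt{p_0(o)}-\sqrt{p_W(o)})^2$.

Measurement does not decrease fidelity, so $h_b$ is at most twice the infidelity of the block's output. For a block with $k\le n$ queries, Proposition 1 gives

$$\mathbb E_Wh_b\le2C\Lambda_k\le2Ck\Lambda_n/n .$$

Run the algorithm under $H_0$, where the transcript is independent of $W$. Then

$$H:=\mathbb E\sum_bh_b\le2CN\Lambda_n/n .$$

Let $y_b=\sqrt{p_W(o_b)/p_0(o_b)}-1$, where $o_b$ is the observed outcome. Given $W$ and the past, $y_b$ has mean $-h_b/2$ and second moment at most $h_b$. Orthogonality of martingale increments gives $\mathbb E|\sum_by_b|\le H/2+\sqrt H$.

The likelihood ratio $L=\prod_b(1+y_b)^2$ satisfies

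$$(1-L)_+\le2\Big|\sum_by_b\Big|+4\sum_by_b^2 .$$

This is immediate if some $y_b<-1/2$, and otherwise it follows from $\log(1+y)\ge y-y^2$.

The total variation distance between the two transcripts, averaged over $W$, is therefore

$$\mathbb E(1-L)_+\le5H+2\sqrt H .$$

Success requires this to be at least $1/3$. Hence $N=\Omega(n/\Lambda_n)$.

If $N<n_*$, the algorithm also has memory length $n_*-1$. Since $\Lambda_{n_*-1}<1$, the same bound gives $N=\Omega(n_*)$. This holds for coherent algorithms as well.

### 2. Upper bound

Let $n'=\min\{n,n_*\}$. Repeat the test of Appendix A for $n'$ queries $\mathcal O(1/\min\{1,\Lambda_{n'}\})$ times, and reject if any run rejects. The cost is $\mathcal O(n/\Lambda_n)$ if $n<n_*$, and $\mathcal O(n_*)$ otherwise. ∎

## Appendix D: Unitary errors

Here $K$ is unitary, and $\tau(|K-1|^2)=2(1-\sqrt F)$ lies between $1-F$ and $2(1-F)$.

For Haar-random $W$, one forward or inverse query moves a fixed state by at most $\sqrt{2(1-F)}$ in root mean square. The hybrid argument [15] gives $Q^\pm=\Omega(1/\sqrt{1-F})$. The component of $U|\Phi\rangle$ orthogonal to $|\Phi\rangle$ has norm $\sqrt{1-F}$, so amplitude amplification [16] gives the matching upper bound.

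### 1. Proof of Theorem 3

Both claims are trivial if $n_*<10^5$. Otherwise take $n=\lfloor10^{-5}n_*\rfloor$. Then $\Lambda_n\le n/(n_*-1)$, so $\lambda\le1/576$ and Lemma 1 applies.

Now $w_k=\eta$, and part (b) gives $\|K-1\|\le\sqrt d\,\eta$. Since $\varepsilon\le2\|K-1\|$, we get $n\le2\sqrt d/\varepsilon$.

Also $u_0\le\sqrt d\,\eta$, so Eq. (B3) gives $1-F\le\sqrt d\,\eta^2$. Hence $n\le d^{1/4}/\sqrt{1-F}$. Both claims follow from $Q=\Theta(n)$. ∎

### 2. Proof of Theorem 4

Both unitaries have $\mathrm{Re}\,\tau(U)=1-M/d$ and $|\mathrm{Im}\,\tau(U)|\le M/d$. Thus $1-F=\Theta(d^{-1/2})$, which gives the entries for $Q_1$ and $Q^\pm$.

Multiplying $K$ by $e^{i\theta}$ replaces $f(a)$ by $e^{i\theta}f(e^{i\theta}a)$ and leaves $\Lambda_n$ unchanged. We may therefore compute $f$ and $S$ from $U$ itself. Let $B=\max_{|a|\le1-1/n}|S(a)|$. Eq. (E1) below gives $1-f=S/(1-aS/(1-a))$. If $nB\le1/8$, then on that disc

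$$|1-f|\le2B,\qquad|1-f-S|\le2nB^2,\qquad\Lambda_n\le4nB+16n^2B^2<1.\tag{D1}$$

For $U_1$, summing over the $M$-th roots of unity gives

$$S(a)=\frac Md\,\frac{(1-a)(1-a^{M-1})}{1-a^M}.$$

For $n\le M$ we have $|a|^M\le1/e$, so $B=\mathcal O(d^{-1/2})$. Eq. (D1) gives $n_*=\Omega(\sqrt d)$, which matches $Q_1$.

For $U_2$, use $|S_z(a)|\le4/|1-az|$. The distinct eigenangles are spaced by $2\pi/M$, so for $n\le M$

$$B=\mathcal O\big((n+M\log M)/d\big)=\mathcal O(\log d/\sqrt d).$$

Take $n=\lfloor c_0\sqrt d/\log d\rfloor$ with $c_0$ a small constant. Then $nB\le C_1c_0\le1/8$, so $n_*>n$.

For the reverse inequality, take $a=-\rho=-(1-1/n)$. For $z=e^{i\theta}$,

$$\mathrm{Im}\big(S_z(a)-S_z(0)\big)=-\frac{\rho\,|1-z|^2\sin\theta}{|1+\rho z|^2}.$$

All these terms have the same sign, since $0\le\theta<\pi$. When $1/n\le\pi-\theta\le1$, the term has size $\Omega(1/(\pi-\theta))$. Their sum has size $\Omega(M\log n)$, so $n|S(a)-S(0)|\ge c_1c_0$ for large $d$. The constants $c_1$ and $C_1$ do not depend on $c_0$.

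Since $S(0)=1-f(0)$, Eq. (D1) gives

$$n|f(a)-f(0)|\ge c_1c_0-2C_1^2c_0^2 .$$

This is a positive constant when $c_0$ is small. Thus $\Lambda_n=\Omega(1)$, and monotonicity of $\Lambda_n/n$ gives $n_*=\mathcal O(n)$. ∎

### 3. Proof of Theorem 5

The last statement follows from Theorem 3.

Let $\vartheta=2\sin^{-1}(\varepsilon/2)=\Theta(\varepsilon)$. By Appendix C of Ref. [1], up to a global phase and relabeling, two eigenangles are $\pm\vartheta/2$. The other $d-2$ have density on $[-\vartheta/2,\vartheta/2]^{d-2}$ proportional to

$$\mathcal V=\prod_{k<l}\big(|z_k-z_l|/\vartheta\big)^2\le1 .$$

Let $\mathbb E_0$ denote expectation over independent uniform angles. An event $A$ has probability $\mathbb E_0[\mathcal V\mathbb 1_A]/\mathbb E_0\mathcal V$. Jensen's inequality gives $\mathbb E_0\mathcal V\ge\exp(\mathbb E_0\log\mathcal V)\ge e^{-Cd^2}$.

For the upper bound, we may assume that $\kappa$ exceeds a large constant. If $Q\ge\kappa/\varepsilon$, the choice of $n$ in the proof of Theorem 3 has $\eta=\mathcal O(\varepsilon/\kappa)$.

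Put $x_k=|1-z_k|/\eta$. By Lemma 1(c), at most $d\min\{1,2/x\}$ of the $x_k$ exceed $x$, for every $x>0$. Integrating gives $\sum_k\log(1+x_k)=\mathcal O(d)$. Since $|z_k-z_l|\le\eta(1+x_k)(1+x_l)$, we obtain $\mathcal V\le(C/\kappa)^{d(d-1)}$ on this event. The upper bound follows because $\kappa^d\le e^{d^2}$.

For the lower bound, let $A$ be the event that the $d-2$ angles lie in $[-c_0\vartheta/\kappa,c_0\vartheta/\kappa]$. On $A$,

$$1-F\le\frac{\vartheta^2}{2d}+\frac{c_0^2\vartheta^2}{\kappa^2}.$$

For small enough $c_0$ and $c$, this forces $Q\ge Q^\pm\ge\kappa/\varepsilon$. Jensen's inequality, conditioned on $A$, gives

$$\mathbb E_0[\mathcal V\mathbb 1_A]\ge(2c_0/\kappa)^{d-2}(c/\kappa)^{d(d-1)} .$$

Since $\mathbb E_0\mathcal V\le1$, the lower bound follows after decreasing $c$. ∎

## Appendix E: Proof of technical lemmas

### 1. Proof of Lemma 1

For fixed $a\ne0$, the function $S_z(a)$ is affine in $1/(1-az)$. Eq. (1) therefore gives

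$$S(a)=S_{f(a)}(a),\tag{E1}$$

which also holds at $a=0$. From $1/S_z(a)=1/(1-z)+1/(1-a)-1$, we obtain

$$2\,\mathrm{Re}\,S_z(a)=\frac{|1-z|^2(1-|a|^2)+|1-a|^2(1-|z|^2)}{|1-az|^2}\ge0.\tag{E2}$$

(a) Write $\Lambda=\Lambda_n\le1/16$, and let $|a|\le\rho$. Eq. (2) gives $1-f(0)\le\Lambda\eta$ and $|f(a)-f(0)|\le\sqrt\Lambda\,\eta$. Hence

$$|1-f(a)|\le2\sqrt\Lambda\,\eta\le|1-a|/2,\qquad|1-af(a)|\ge|1-a|/2 .$$

Eq. (E1) gives $|S|\le4\sqrt\Lambda\,\eta\le\sqrt\lambda\,\eta$. Since $(1-|a|^2)/|1-a|^2\le2/\eta$, Eq. (E2) gives $2\,\mathrm{Re}\,S\le4(8\Lambda\eta+\Lambda\eta)=2\lambda\eta$.

(b) Let $r=\min\{|z_k|,\rho\}$, and choose $a$ with $|a|=r$ and $az_k\ge0$. Then $|1-az_k|\le1-r^2\le2w_k$, so Eq. (E2) gives

$$2\,\mathrm{Re}\,S_{z_k}(a)\ge\frac{|1-z_k|^2}{2w_k}.$$

By (a) and nonnegativity of the other terms, the left side is at most $2d\lambda\eta$.

(c) Take $a=1-u$. Then $1-a^2\ge u$ and $|1-az|\le u+|1-z|$. Eq. (E2) gives

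$$2\,\mathrm{Re}\,S_z(a)\ge\frac{\min\{u^2,|1-z|^2\}}{4u}.$$

Sum over the eigenvalues and apply (a). ∎

### 2. Proof of Lemma 2

The vector $y=R_Os$ solves $y=Z(Oy+s)$. Since $\|Z\|\le\rho$ and $(1+\eta)\rho^2\le1$,

$$(1+\eta)\|y\|^2\le\|Oy+s\|^2.\tag{E3}$$

(a) Take $s=(O-1)\phi$. Then $y=\psi^O-\phi$ and $Oy+s=O\psi^O-\phi$. Eq. (E3) gives

$$\eta\|y\|^2\le\|O\psi^O-\phi\|^2-\|\psi^O-\phi\|^2\le2X(O).$$

Replacing $(Z,O)$ by $(Z^\dagger,O^\dagger)$ turns $R_O$ into $R_O^\dagger$. It leaves unchanged

$$X(O)=\mathrm{Re}\big\langle\phi,\big[(1-O)-(1-O)R_O(1-O)\big]\phi\big\rangle .$$

The same computation therefore gives the second bound.

(b) The first claim is Cauchy–Schwarz on the sites that support $s$. For $y=R_Os$, Eq. (E3) and $w_k\le2$ give

$$\|y\|_O^2\le2|\langle Oy,s\rangle|+\|s\|^2\le\frac{2\|y\|_O\|s\|}{\sqrt{w_k}}+\frac{2\|s\|^2}{w_k}.$$

Thus $\|y\|_O\le(1+\sqrt3)\|s\|/\sqrt{w_k}$. ∎

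### 3. Proof of Lemma 3

Let $D$ be the restriction of $\Pi_jR_{O(0)}$ to $\mathrm{ran}\,\Pi_j$. For $u\in\mathrm{ran}\,\Pi_j$ and $y=R_{O(0)}u$, the vectors $O(0)y$ and $u$ are orthogonal. Hence

$$\|y\|^2\le\rho^2\big(\|y\|^2-\|\Pi_jy\|^2+\|u\|^2\big).$$

Rearranging gives $\|\Pi_jy\|\le\rho\|u\|$, so $\|D\|\le\rho$.

Now let $y=y(z)$ and $v=x+\Pi_jy$. The equation for $y$ reads $y=Z(O(0)y+zv-x)$. Thus $v-x=D(zv-x)$, and

$$v=(1-zD)^{-1}(1-D)x .$$

This proves the first identity.

Put $\Gamma(z)=2\,\mathrm{Re}\langle x,S_z(D)x\rangle=2\,\mathrm{Re}\langle x,(1-z)v\rangle$. Since $D$ is a contraction,

$$0\le\|zv-x\|^2-\|v-x\|^2=\Gamma(z)-(1-|z|^2)\|v\|^2 .$$

Combining this with Eq. (E3) and $\|v-x\|^2\le2\|v\|^2+2\|x\|^2$ gives

$$\begin{aligned}\|y\|_{O(z)}^2&\le\|zv-x\|^2-|z|^2\|v-x\|^2\\&\le\Gamma(z)+(1-|z|^2)\big(\|v\|^2+2\|x\|^2\big)\\&\le2\Gamma(z)+2(1-|z|^2)\|x\|^2 .\end{aligned}$$

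By Eq. (B4) and Lemma 1(a), $\sum_k\Gamma(z_k)\le2d\lambda\eta\|x\|^2$. Also $\sum_k(1-|z_k|^2)\le2d\,\mathrm{Re}\,S(0)\le2d\lambda\eta$. Summing over $k$ gives the bound $8d\lambda\eta\|x\|^2$.

For $\tilde y$, apply the same argument to $Z^\dagger$, $O^\dagger$ and $\bar z_k$. This replaces $S(a)$ by $\overline{S(\bar a)}$, which obeys the same bounds. ∎
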